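# The optimal delay of quickest change detection for UAV-based sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal delay in the quickest change detection (QCD) problem of Abbas, Kumar and Chattopadhyay, in which one unmanned aerial vehicle (UAV) watches several separated locations. The worst-case average detection delay (WADD) is to be minimized subject to an average run length (ARL) to false alarm of at least $r$ and a budget on the energy consumption rate. We find the minimum up to an additive constant that depends neither on $r$, nor on the travel times, nor on the budget. This holds whenever the shortest patrol cycle allowed by the budget is at most $\sqrt r$. For identical locations we also find the constant, up to an error that vanishes as the travel time grows. The upper bounds come from a recursive algorithm, HS-CD, which begins each visit with a CUSUM head start. The lower bounds come from a reduction of any adaptive policy to one sequential test per location. For a Gaussian mean shift, the leading term of the earlier WADD bound is halved.

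## I. Introduction

Surveillance and monitoring systems often have fewer sensors than places to watch. For one data stream, Page's CUSUM rule [2] minimizes Lorden's worst-case delay [3], [4]. When one of several streams can be read in each slot, Xu, Mei and Moustakides [5] showed that a cyclic CUSUM rule is within a constant of the optimum. Later work treats dependent channels [6], general controlled sensing [7] and posterior sampling [8]. Observation costs are studied in [9], [10] and switching costs in [11]. In these models a switch takes no time. Travel times appear in [12], where randomized routes are designed for parallel CUSUM tests. For one stream sampled at a low rate, Cao [13] proved that waiting time and evidence collection add in Lorden's delay. That lower bound has a logarithmic remainder and uses a finite-window false alarm constraint.

A moving sensor, however, pays for every switch in both time and energy. Abbas, Kumar and Chattopadhyay [1] formulated this problem for two locations and proposed the LS-CD algorithm. Their main delay bound [1, Theorem 2] has the general form
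$$\mathrm{WADD}_l\le \frac{\gamma_l}{I_l}+\frac{\gamma_{l'}}{J_{l'}}+O(1). \tag{1}$$
Here $l'$ is the other location, $I_l=D(g_l\|f_l)$ and $J_l=D(f_l\|g_l)$ are the divergences between the post-change and pre-change laws, and the thresholds are $\log r+O(1)$. The remainders depend on the travel time and the switching parameter. No lower bound over all policies is given in [1].

Our contributions are the following. Write $\tau$ for the travel time and $\rho$ for the largest fraction of time that the budget allows in flight.

1. We give an algorithm, HS-CD, whose WADD has no counterpart of the second term in (1), even when the worst case is taken over the history of all locations (Theorems 1 and 2).

2. We prove a converse for all policies that matches HS-CD up to a constant, uniformly in $r,\tau,\rho$ (Theorem 3). For two identical locations the optimal delay is
$$\frac1I\log\frac{\rho r}{\tau}+2\tau+\max\Big\{\frac{1-\rho}{\rho}\,\tau,\ \frac{\log\tau}{J}\Big\}+O(1). \tag{2}$$
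If instead $I_1<I_2$ and $\tau/\rho$ is at most a small multiple of $\log r$, it is
$$\frac{\log r}{I_1}+\Big(2\tau-\frac{\log\log r}{I_1}\Big)^++O(1). \tag{3}$$

3. For identical locations we replace $O(1)$ by an explicit term plus $o(1)$ as $\tau\to\infty$ (Theorem 4).

The theorems cover any number of locations on a circuit, and Theorem 4 also allows free routing.

Several ingredients come from earlier work. CUSUM head starts are due to Lucas and Crosier [14], and repeated sequential tests adapted to switching costs are used in [15]. Our converse weights the change times in the manner of Moustakides [4]. Like [13], it places the change just after sampling ceases. The overshoot constants are those of Lorden [16].

Section II recalls the classical facts that we use. Section III presents the model and the algorithm. Section IV states the performance bounds and the converse. Section V evaluates them in an example, and Section VI concludes. The proofs are in the appendices.

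## II. Background

Let $f\ne g$ be mutually absolutely continuous laws such that $Z=\log(g(Y)/f(Y))$ has a finite second moment under both. Put $I=\mathbb E_gZ$ and $J=-\mathbb E_fZ$. If a single stream changing from $f$ to $g$ is observed without interruption, the least worst-case delay at ARL $r$ is $(\log r)/I+O(1)$ [3], [4], [18].

Let $S_i$ be the sum of $i$ independent copies of $Z$. For $x>0$, let $\sigma_x$ and $\bar\sigma_x$ be the first times at which $S_i\ge x$ and $S_i\le -x$, respectively. Define
$$\kappa(x)=\mathbb E_gS_{\sigma_x}-x,\qquad \zeta(x)=e^x\,\mathbb P_f(\sigma_x<\infty),$$
$$\bar\kappa(x)=-\mathbb E_fS_{\bar\sigma_x}-x,\qquad \bar\zeta(x)=e^x\,\mathbb P_g(\bar\sigma_x<\infty).$$
We use the following standard facts [17], [18].

**(B1)** $\zeta(x),\bar\zeta(x)\le1$, and the functions $\kappa,\bar\kappa$ are bounded. Moreover, $I\,\mathbb E_g\sigma_x=x+\kappa(x)$ and $J\,\mathbb E_f\bar\sigma_x=x+\bar\kappa(x)$.

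**(B2)** If $Z$ is non-arithmetic, the four functions have limits $\kappa,\bar\kappa$ and $\zeta,\bar\zeta>0$ as $x\to\infty$. We then set
$$c=\kappa+\log\zeta,\qquad \bar c=\bar\kappa+\log\bar\zeta .$$

**(B3)** Let $N$ be a possibly randomized stopping time, finite under both laws, and let $B$ be an event determined at time $N$. With $\mathrm{kl}$ the Bernoulli divergence,
$$I\,\mathbb E_gN\ge \mathrm{kl}(\mathbb P_g(B),\mathbb P_f(B)),\qquad J\,\mathbb E_fN\ge \mathrm{kl}(\mathbb P_f(B),\mathbb P_g(B)).$$

## III. System Model

There are $m\ge2$ locations, visited in cyclic order. Each leg of the circuit takes a whole number of slots and cannot be interrupted. The shortest leg takes $\tau\ge1$ slots and all legs together take $\Theta$. The model of [1] is $m=2$, $\Theta=2\tau$. There the cyclic order is no restriction.

Location $l$ produces independent observations $Y_{l,t}$, independently of the other locations. Under $\mathbb P_\infty$ they have law $f_l$. Under $\mathbb P^l_\nu$, $\nu\ge0$, those at $l$ have law $g_l$ for $t>\nu$, and nothing else changes. With this indexing, delays are counted one slot longer than in [1]. Each pair $(f_l,g_l)$ is as in Section II, and its quantities carry the subscript $l$.

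In each slot the UAV either senses its present location or flies. A policy may be randomized and may use the whole past. Let $\mathcal F_t$ be its information at the end of slot $t$, including its choice for slot $t+1$. It declares a change at $l$ at a stopping time $T'_l\ge1$. Put $T=\min_lT'_l$.

The delay in [1] is defined through the history of one location, while the analysis there takes the worst state at the other location as well. We cover both readings:
$$\mathrm{WADD}_l=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E^l_\nu[(T'_l-\nu)^+\mid\mathcal F_\nu],$$
$$\underline{\mathrm{WADD}}_l=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E^l_\nu[(T-\nu)^+\mid\mathcal G^l_\nu].$$
The field $\mathcal G^l_\nu\subset\mathcal F_\nu$ records which of the slots $1,\dots,\nu+1$ are spent sensing $l$, the observations taken at $l$ up to $\nu$, and, as in [6], whether $T>\nu$. The first criterion waits for an alarm at the correct location, whereas the second accepts any alarm. Clearly $\underline{\mathrm{WADD}}_l\le\mathrm{WADD}_l$. Our upper bounds are for the larger quantity and our lower bounds for the smaller.

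A sensing slot costs $E_s$, a flight slot costs $E_m>E_s$, and the budget per slot is $\bar E>E_s$. Put
$$\rho=\min\Big\{1,\frac{\bar E-E_s}{E_m-E_s}\Big\},\qquad L_0=\frac{\Theta}{\rho}.$$
Let $F$ be the number of flight slots up to $T$. If the policy is restarted after each false alarm, its long-run energy rate is at most $\bar E$ exactly when $\mathbb E_\infty F\le\rho\,\mathbb E_\infty T$. Unlike the ratio of mean sojourn times used in [1], this condition makes sense for every policy. Our designs satisfy both versions. The problem is
$$D^*=\inf\ \max_l\mathrm{WADD}_l\quad\text{s.t.}\quad \mathbb E_\infty T\ge r,\quad \mathbb E_\infty F\le\rho\,\mathbb E_\infty T. \tag{CP}$$
Let $\underline D^*\le D^*$ be the value obtained with $\underline{\mathrm{WADD}}_l$. All results hold for every starting location, so separate ARL requirements for different starts amount to taking the largest as $r$.

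Throughout, $C$ is a positive constant that may change from line to line. **Both $C$ and the constants in $O(1)$ depend only on $m$ and the laws $f_l,g_l$.**

### A. The Head Start Change Detection Algorithm: HS-CD

The parameters are departure depths $b_l$, a threshold $\gamma$ and a head start $h$. Put
$$a=\gamma-h,\qquad K=\sqrt\tau,\qquad \lambda=\frac{2\max_lI_l}{\min_lJ_l},\qquad d(x)=3\log\Big(1+\frac{\min(x,\gamma)}3\Big).$$
During a visit to $l$, let $S_i$ be the log-likelihood ratio of the first $i$ observations of that visit. Let $M_i=\max_{0\le j\le i}S_j$.

*Location Switching Rule.* The UAV leaves after
$$N_l=\min\{i\ge1:\ S_i\le -b_l+(M_i-d(M_i)-K)^+\} \tag{4}$$
observations, whether or not it has raised an alarm. We call the right side of the inequality the *departure level*. It never decreases during a visit, because $x-d(x)$ is nondecreasing.

*Change Detection Rule.* On arrival, let $M^*$ be the largest final value of $M$ in the preceding $m-1$ visits, or $0$ if there are none. Put
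$$Q=\lambda(d(M^*)-K)^+,\qquad W_0=h+Q,\qquad W_i=(W_{i-1}+S_i-S_{i-1})^+ .$$
A change at $l$ is declared when $W_i\ge\gamma$.

The parameters are *admissible* if $b_l\ge b_0$, $\gamma\ge\gamma_0$ and $0\le h\le3\gamma/4$. Here $b_0$ is the constant of Lemma 2, and $\gamma_0$ is so large that $\lambda d(\gamma)<\gamma/4$ for $\gamma\ge\gamma_0$. Thus $Q<a$ always.

**Remark 1.** The second term of (1) is the time that an accidentally high statistic at an unchanged location needs to return to zero. Under (4), a fall of only $b_l+K+d(M)$ is needed. The time lost to $d(M)$ is then returned to the other locations through the credit $Q$. Large credits are rare under $\mathbb P_\infty$, so they have little effect on the ARL.

## IV. Performance analysis

For HS-CD with admissible parameters, write
$$s_l=\mathbb E_\infty N_l,\qquad L=\Theta+\sum_ls_l,\qquad \eta=e^{-K/2}.$$
Thus $L$ is the mean length of a patrol cycle, and $L-s_l$ is the mean absence from $l$.

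### A. Single-Visit Analysis

**Lemma 1.** Suppose that the observations at $l$ have law $f_l$. Then
$$0\le b_l+\bar\kappa_l(b_l)-J_ls_l\le C\eta .$$
From any state of the visit with running maximum $M$, its mean remaining length is at most $s_l+(K+d(M))/J_l+C$.

*Proof.* See Appendix A.

**Lemma 2.** There are constants $b_0,p_0>0$, depending only on the laws, for which the following holds when $b_l\ge b_0$. Consider an unfinished visit to $l$ with no alarm so far and with $W\ge\gamma-x$, where $x>0$. Let the further observations have law $g_l$. Let $\sigma$ be their number until an alarm or departure, and let $p$ be the probability of departing without an alarm. Then
$$I_l\,\mathbb E\sigma\le(1-p)x+\kappa_l(x)+C\eta,\qquad p\le1-p_0 .$$
At the start of a visit,
$$p\le\beta_l:=e^{-b_l}\big(\bar\zeta_l(b_l)+C\eta\big)\le\tfrac12 .$$

*Proof.* See Appendix B.

### B. ARL Analysis of HS-CD

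**Theorem 1.** Let $\alpha=\sum_l\big[e^{-a}(\zeta_l(a)+C\eta)+s_le^{-\gamma}\big]$. Then
$$\mathbb E_\infty T\ge\frac L\alpha-C(L+\gamma).$$
If $\mathbb E_\infty T\ge r$ and
$$L\ge L_0+CL_0(L+\gamma)/r, \tag{5}$$
then HS-CD is feasible for (CP).

*Proof.* See Appendix C.

Condition (5) also gives $\Theta/L\le\rho$, which is the energy constraint in the form used in [1].

### C. WADD Analysis of HS-CD

**Theorem 2.** For every $l$,
$$\mathrm{WADD}_l\le\max\Big\{G_l+(C-\tau/2)^+,\ \frac\gamma{I_l}+C\Big\},$$
where
$$G_l=\frac a{I_l}+\frac{L-s_l+(\kappa_l(a)+C\eta)/I_l}{1-\beta_l}.$$

*Proof.* See Appendix D.

### D. Lower Bounds for Arbitrary Policies

The first bound is essentially Pollak's [19]. We include a short proof of the form that we need.

**Lemma 3.** Every policy satisfies $\underline{\mathrm{WADD}}_l\ge(\log\mathbb E_\infty T)/I_l-C$. In particular, a finite delay implies a finite ARL.

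*Proof.* See Appendix E.

The next lemma is the main step of the converse. A *test* is a possibly randomized sequential test of $f$ against $g$. It takes $N$ observations and then either raises an alarm or does not. Its *miss probability* is $\beta=\mathbb P_g(\text{no alarm})$.

**Lemma 4.** Consider a policy with $\underline{\mathrm{WADD}}_l\le D<\infty$. Let $O_l$ be the number of observations taken at $l$ up to $T$. Let $n$ be any real number with
$$n\ge1+\mathbb E_\infty[\text{number of departures from }l\text{ before }T].$$
Then there is a test of $f_l$ against $g_l$ such that
$$\mathbb P_f(\text{alarm})=\frac1n,\qquad \mathbb E_fN=\frac{\mathbb E_\infty O_l}n,\qquad (1-\beta)D\ge\mathbb E_gN+\frac{\mathbb E_\infty(T-O_l)}n. \tag{6}$$
The route need not be cyclic.

*Proof.* See Appendix F.

**Lemma 5.** (i) If a test has $\mathbb P_f(\text{alarm})\le m/n$ and $(1-\beta)D\ge\mathbb E_gN+A$, where $A\ge1$ and $D<\infty$, then
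$$D\ge\frac{\log n}I+A\Big(1+\frac\beta2\Big)-C.$$

(ii) Let $Z$ be non-arithmetic and let $N,B$ be as in (B3). As $x\to\infty$ and $\mathbb P_g(B)\to1$, uniformly in $N$ and $B$,
$$I\,\mathbb E_gN+x\,\mathbb P_f(B)\ge\mathbb P_g(B)\log x+1+c-o(1).$$
The same holds with $f,g$ exchanged and $I,c$ replaced by $J,\bar c$.

*Proof.* See Appendix G.

### E. The Optimal Delay

For $x=(x_1,\dots,x_m)\in[0,\infty)^m$ put $L(x)=\Theta+\sum_lx_l$. Define
$$\Psi=\min_{x:\,L(x)\ge L_0}\ \max_l\Big\{\frac1{I_l}\log\frac r{L(x)}+\big(L(x)-x_l\big)\big(1+e^{-J_lx_l}\big)\Big\}, \tag{7}$$
$$\Phi=\max\Big\{\Psi,\ \frac{\log r}{\min_lI_l}\Big\}.$$

**Theorem 3.** For all travel times, budgets and $r$ with $\Theta/\rho\le\sqrt r$,
$$\Phi-C\le\underline D^*\le D^*\le\Phi+C .$$
The upper bound is achieved by HS-CD.

*Proof.* See Appendix H.

In (7), $x_l$ plays the role of the mean sojourn at $l$. A change at the moment of departure waits $L(x)-x_l$ slots. With probability of order $e^{-J_lx_l}$ the next visit misses it, and it waits again. Such moments occur once per cycle, so the evidence that they require is $\log(r/L(x))$ rather than $\log r$.

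**Corollary 1.** Let $m=2$, $\Theta=2\tau$ and $2\tau/\rho\le\sqrt r$.

(a) If the locations have the same laws, then $D^*$ and $\underline D^*$ are given by (2).

(b) If $I_1<I_2$ and $8\tau/\rho\le(1/I_1-1/I_2)\log r$, they are given by (3).

*Proof.* See Appendix I.

By (3), watching a second, easier location costs only a bounded delay until the round trip exceeds $(\log\log r)/I_1$.

In the symmetrical setting, the additive constant can be identified.

**Theorem 4.** Suppose that all locations have the same laws, that $Z$ is non-arithmetic, and that every leg of the circuit takes $\tau$ slots. Policies may also be allowed direct flights between other pairs of locations, each taking at least $\tau$ slots. Put
$$s^*=\max\Big\{\frac{1-\rho}\rho\,\tau,\ \frac1J\Big(\log\frac{m\tau J}{m-1}+\bar c\Big)\Big\}.$$
Fix $0<\theta<1/2$. As $\tau\to\infty$, uniformly over $\rho$ and $r$ with $\tau/\rho\le r^\theta$, both $D^*$ and $\underline D^*$ equal
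$$\frac1I\Big(\log\frac{\rho r}\tau+c\Big)+m\tau+(m-1)s^*+m\tau e^{\bar c-Js^*}+o(1). \tag{8}$$
This delay is achieved by HS-CD.

*Proof.* See Appendix J.

## V. Numerical Results

We evaluate (8) for the example of [1], with $m=2$, $f=\mathcal N(0,1)$ and $g=\mathcal N(2,1)$. No simulation is involved. Here $I=J=2$. The series for the Gaussian overshoot constants [18] give $\kappa=\bar\kappa\approx1.747$ and $\zeta=\bar\zeta\approx0.320$, so $c=\bar c\approx0.61$.

The energies $E_s=1$, $E_m=4$, $\bar E=3$ give $\rho=2/3$. In the limit of Theorem 4,
$$D^*=\tfrac12\log(r/\tau)+\tfrac52\tau+\tfrac12\big(c+\log\tfrac23\big)+o(1),$$
where the constant term is about $0.10$. Without an energy constraint,
$$D^*=\tfrac12\log r+2\tau+\big(c+\tfrac12+\log2\big)+o(1),$$
where the constant term is about $1.80$. In both cases $\log r$ has coefficient $1/2$. In (1) it has coefficient $1$.

## VI. Conclusion

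We have determined the value of (CP) up to a constant that is uniform in the false alarm level, the travel times and the energy budget. For identical locations and long flights, we have determined it up to $o(1)$. HS-CD achieves both results, and the two readings of Lorden's criterion agree to these accuracies. The exact constant remains open for fixed $\tau$ and for unequal laws. So does the best route through three or more locations in a general geometry.

## Appendix A: Proof of Lemma 1

Drop the subscript $l$, and continue the walk $S$ beyond the visit. We have $N\le\bar\sigma_b$, with equality if $M_N\le K$. Also $S_N+b\le M_N$. By the strong Markov property and (B1),
$$J\,\mathbb E(\bar\sigma_b-N)\le\mathbb E[M_\infty+C;\ M_\infty>K]\le(K+C)e^{-K}\le C\eta .$$
Since $J\,\mathbb E\bar\sigma_b=b+\bar\kappa(b)$, the first claim follows. In particular $|Js-b|\le C$.

In a state with maximum $M$, the walk is at most $b+K+d(M)$ above the departure level, and that level cannot decrease. By (B1), the mean remaining length is at most $(b+K+d(M)+C)/J$. This gives the second claim. ∎

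## Appendix B: Proof of Lemma 2

Drop the subscript $l$. Let $y>-b$ be the present value of the walk, and let $y'$ be its value after the $\sigma$ further observations. Continue the walk indefinitely, and let $0<H_1<H_2<\cdots$ be its future record values.

Let $B_j$ be the event that, after reaching $H_j$, the walk falls at least $b+K+3\log(1+H_j/3)$ below $H_j$. By (B1),
$$\mathbb P(B_j\mid H_j)\le e^{-b-K}(1+H_j/3)^{-3}.$$
The differences $H_{j+1}-H_j$ are positive and i.i.d. Hence the mean number of records in any unit interval is at most $C$, and
$$\mathbb E\sum_j(1+H_j)\mathbf 1_{B_j}\le27e^{-b-K}\,\mathbb E\sum_j(1+H_j)^{-2}\le Ce^{-b-K}. \tag{9}$$

Suppose that the visit ends without an alarm. Since $W_i\ge S_i$, its maximum is below $\gamma$, so the cap in $d$ is inactive. There are two cases.

- The departure level has kept its present value. Then the walk has fallen to that level or below, and $y'<y$.
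- The departure level has risen. Then the final maximum is some $H_j$, the event $B_j$ occurs, and $y'-y\le H_j-b-y\le H_j$.

An alarm is raised no later than the first time at which the walk has gained $x$. So $\mathbb E\sigma<\infty$, and on an alarm $y'-y$ is at most $x$ plus the overshoot at that time. Wald's identity and (9) give
$$I\,\mathbb E\sigma=\mathbb E(y'-y)\le(1-p)x+\kappa(x)+Ce^{-b-K}.$$

Let $2p_0$ be the least value, over the locations, of $\mathbb P_g(S_i>0\text{ for all }i\ge1)$. It is positive because the drift is positive. The first case has probability at most $1-2p_0$. At the start of a visit its probability is at most $e^{-b}\bar\zeta(b)$. By (9), the second case has probability at most $Ce^{-b-K}$. A large enough $b_0$ gives both bounds on $p$. ∎

## Appendix C: Proof of Theorem 1

Work under $\mathbb P_\infty$. The data of different visits are independent, since (4) uses neither the credits nor the alarms.

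An alarm in a visit to $l$ requires either $S_i\ge a-Q$ for some $i$, or $S_i-S_j\ge\gamma$ for some $1\le j<i\le N_l$. By (B1), the second event has probability at most
$$\sum_{j\ge1}\mathbb P(N_l>j)e^{-\gamma}\le s_le^{-\gamma}.$$
The first has probability at most $e^{-a}(\zeta_l(a)+\mathbb E[e^Q;Q>0])$. Now $Q>0$ implies $M^*>K$. Also $e^Q\le(1+M^*/3)^{3\lambda}\le Ce^{M^*/2}$ and $\mathbb P(M^*\ge x)\le me^{-x}$. Hence $\mathbb E[e^Q;Q>0]\le C\eta$.

Divide time into rounds of $m$ visits, each visit followed by its outgoing leg. The event of an alarm in round $j$ has probability at most $\alpha$, and depends only on rounds $j-1$ and $j$. Let $V$ be the first round with an alarm. Its mean is finite, because in every visit a long run of positive increments causes an alarm.

The event $\{V\ge j-1\}$ depends only on the rounds up to $j-2$. Therefore
$$1=\sum_{j\ge1}\mathbb P(V=j)\le\alpha\sum_{j\ge1}\mathbb P(V\ge j-1)=\alpha(1+\mathbb EV).$$
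By Wald's identity, round $V$ ends at mean time $L\,\mathbb EV$. By Lemma 1 and $K\le L$, the mean time from $T$ to the end of that round is at most $C(L+\gamma)$. So
$$\mathbb ET\ge L\,\mathbb EV-C(L+\gamma),$$
which gives the ARL bound. Finally,
$$\mathbb EF\le\Theta\,\mathbb EV\le\frac\Theta L\big(\mathbb ET+C(L+\gamma)\big).$$
This is at most $\rho\,\mathbb ET$ when $\mathbb ET\ge r$ and (5) holds. ∎

## Appendix D: Proof of Theorem 2

Fix $l$, and write $I,\beta,G$ for $I_l,\beta_l,G_l$ and $A=L-s_l$. We bound the mean remaining time to $T'_l$ from each state at time $\nu<T'_l$. Visits to the other locations have their pre-change laws.

*Scenario (a): the next slot is a flight slot.* Let $G'$ be the supremum of the mean remaining time over these states. It is finite by Lemma 2, since each visit to $l$ gives an alarm with probability at least $1/2$. The next arrival at $l$ takes mean time at most $A$. Lemma 2 with $x=a$ gives
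$$G'-\frac aI\le A+\frac{\kappa_l(a)+C\eta}I+\beta\Big(G'-\frac aI\Big)^+ .$$
Hence $G'\le G$.

*Scenario (b): the next slot is spent sensing $j\ne l$.* Let $M$ be the present running maximum. The remaining route to $l$ omits the leg out of $l$. By Lemma 1, the UAV reaches $l$ in mean time at most
$$A-\tau+(K+d(M))/J_j+C. \tag{10}$$
It arrives with credit at least $q=\lambda(d(M)-K)^+$. Apply Lemma 2 with $x=a-q$. Since $p\le\beta\le1/2$ and $(1-\beta)(G-a/I)\ge A$, the mean time from arrival is at most
$$(1-p)\frac{a-q}I+pG+C\le\frac aI+\beta\Big(G-\frac aI\Big)-\frac q{2I}+C\le G-A-\frac q{2I}+C. \tag{11}$$
By the choice of $\lambda$, we have $q/(2I)\ge(d(M)-K)/J_j$. The sum of (10) and (11) is therefore at most
$$G-\tau+2\sqrt\tau/J_j+C\le G-\tau/2+C.$$

*Scenario (c): the next slot is spent sensing $l$.* Lemma 2 with $x=\gamma$ bounds the mean remaining time by
$$(1-p)\frac\gamma I+C+pG\le(1-p)\Big(\frac\gamma I+\frac C{p_0}\Big)+pG .$$
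This is at most $\max\{\gamma/I+C/p_0,\ G\}$. ∎

## Appendix E: Proof of Lemma 3

Let $D=\underline{\mathrm{WADD}}_l<\infty$. Let $Z_t$ be the log-likelihood ratio of $Y_{l,t}$, observed or not, and add these variables to the filtration. Put $R_0=0$ and $R_{t+1}=(1+R_t)e^{Z_{t+1}}$. Let $\hat T=T\wedge u$ for an integer $u\ge1$.

Optional stopping gives $\mathbb E_\infty R_{\hat T}=\mathbb E_\infty\hat T$. A change of measure gives
$$\mathbb E_\infty\sum_{0\le t<\hat T}(1+R_t)=\sum_{\nu\ge0}\mathbb E^l_\nu(\hat T-\nu)^+\le D\sum_{\nu\ge0}\mathbb P_\infty(\hat T>\nu)=D\,\mathbb E_\infty\hat T .$$

Let $\omega=\mathbb E_\infty e^{Z_1/2}<1$ and $\Sigma=\mathbb E_\infty\sum_{t<\hat T}(1+\sqrt{R_t})$. Then
$$\Sigma-\mathbb E_\infty\hat T\le\mathbb E_\infty\sum_{t<\hat T}\sqrt{R_{t+1}}\le\omega\Sigma,$$
so $\Sigma\le\mathbb E_\infty\hat T/(1-\omega)$.

For $\psi(x)=x\log x$, the conditional mean of $\psi(R_{t+1})-\psi(R_t)$ is
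$$I_l(1+R_t)+\psi(1+R_t)-\psi(R_t)\le I_l(1+R_t)+1+\sqrt{R_t}.$$
Summing and using Jensen's inequality,
$$\psi(\mathbb E_\infty\hat T)\le\mathbb E_\infty\psi(R_{\hat T})\le\Big(I_lD+\frac1{1-\omega}\Big)\mathbb E_\infty\hat T .$$
Divide by $\mathbb E_\infty\hat T$ and let $u\to\infty$. ∎

## Appendix F: Proof of Lemma 4

By Lemma 3, $\mathbb E_\infty T<\infty$. Let $\Lambda_t$ be the log-likelihood ratio of the observations taken at $l$ up to time $t$.

*Trials.* Put $t_0=0$. Let $t_{k+1}$ be the first $t$ with $t_k<t<T$ such that $\Lambda_t<\Lambda_{t_k}$ and slot $t+1$ is not spent sensing $l$. Put $t_{k+1}=\infty$ if there is none. If $t_k<\infty$, call $(t_k,\,t_{k+1}\wedge T]$ the $k$th *trial*.

If $t_{k+1}<\infty$, minimality forces slot $t_{k+1}$ to be a sensing slot at $l$. So $t_{k+1}$ is a departure from $l$. The number $\mathcal K$ of trials therefore satisfies $\mathbb E_\infty\mathcal K\le n$.

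*Weights.* Put $w_0=1$, put $w_{t_k}=1-e^{\Lambda_{t_k}-\Lambda_{t_{k-1}}}$ for $k\ge1$, and put $w_\nu=0$ at all other times. Then $w_\nu\in[0,1]$ is $\mathcal G^l_\nu$-measurable and vanishes on $\{T\le\nu\}$. For $t\le T$ with $t_k\le t<t_{k+1}$, the following sum telescopes:
$$X_t:=\sum_{\nu\le t}w_\nu e^{\Lambda_t-\Lambda_\nu}=e^{\Lambda_t-\Lambda_{t_k}}.$$
By the definition of the $t_k$, we have $X_t\ge1$ whenever $t<T$ and slot $t+1$ is not spent sensing $l$.

For $t\ge\nu$, the density of $\mathbb P^l_\nu$ with respect to $\mathbb P_\infty$ on $\mathcal F_t$ is $e^{\Lambda_t-\Lambda_\nu}$. Hence
$$\mathbb E_\infty\sum_{0\le t<T}X_t=\sum_\nu\mathbb E^l_\nu\big[w_\nu(T-\nu)^+\big]\le D\,\mathbb E_\infty\sum_\nu w_\nu. \tag{12}$$

*The test.* With probability $1-\mathbb E_\infty\mathcal K/n$, stop at once without an alarm. Otherwise choose an index, taking $k$ with overall probability $\mathbb P_\infty(t_k<\infty)/n$. Simulate a history up to $t_k$ from $\mathbb P_\infty(\cdot\mid t_k<\infty)$. Then run the policy to the end of that trial, using the data of the test as the observations at $l$ and simulated pre-change data elsewhere. Raise an alarm if the trial ends at $T$.

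All simulated quantities are independent of the data of the test, so $N$ is a randomized stopping time. Exactly one trial ends at $T$, and the trials partition the slots up to $T$. This gives the two equalities in (6).

The likelihood ratio of the test is $X_t$ before the trial ends. It is $1-w_{t_{k+1}}$ if the trial ends at $t_{k+1}$, and $X_T$ if it ends at $T$. Changing measure on $\{N>i\}$ for each $i$ gives
$$n\,\mathbb E_gN=\mathbb E_\infty\sum_{t<T}X_t\,\mathbf 1\{\text{slot }t+1\text{ is spent sensing }l\},$$
which is finite by (12). Changing measure on the event of no alarm gives
$$n\beta=n-\mathbb E_\infty\mathcal K+\mathbb E_\infty\sum_{k=1}^{\mathcal K-1}(1-w_{t_k})=n-\mathbb E_\infty\sum_\nu w_\nu .$$
Together with (12) and $X_t\ge1$ in the remaining slots, these give
$$n\,\mathbb E_gN+\mathbb E_\infty(T-O_l)\le\mathbb E_\infty\sum_{t<T}X_t\le n(1-\beta)D. \tag{13}$$
This is the inequality in (6). ∎

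## Appendix G: Proof of Lemma 5

(i) The hypothesis forces $\beta<1$. By (B3) and $\beta\log\beta\ge-(1-\beta)$,
$$I\,\mathbb E_gN\ge(1-\beta)\big(\log(n/m)+\log(1-\beta)-1\big).$$
With $u=\beta/(1-\beta)\ge\beta$, it follows that
$$D\ge\frac{\log(n/m)-1}I+A+Au-\frac{\log(1+u)}I .$$
Since $A\ge1$, we have $Au/2-\log(1+u)/I\ge-C$. This proves (i).

(ii) Following [16], consider the one-sided problem
$$U(x)=\inf_N\mathbb E_g\big[IN+xe^{-S_N}\big],$$
where $N=0$ is allowed. This is a stopping problem for the Markov chain $xe^{-S_i}$, with a nonnegative cost that tends to infinity with $i$. In such a problem randomization does not help, and it is optimal to stop on first entering $\{y:U(y)=y\}$ [20, Chs. 4–5].

The function $U(y)-y$ is concave and nonpositive. It vanishes on $[0,I]$, and by (B1) it is negative for large $y$. So the stopping set is an interval $[0,x_0]$ with $0<x_0<\infty$. For large $x$ the optimal rule is therefore $\sigma_{\log(x/x_0)}$. By (B2),
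$$U(x)=\log(x/x_0)+\kappa+x_0\zeta+o(1)\ge\log x+1+c-o(1),$$
because $x_0\zeta-\log(x_0\zeta)\ge1$.

Now take $N$ and $B$, and put $\varepsilon=\mathbb P_g(B^c)$. Let $N'=N$ on $B$. On $B^c$, let $N'$ be the first $i\ge N$ with $S_i\ge\log x$. Using $N'$ in the definition of $U$, and then (B1),
$$U(x)\le I\,\mathbb E_gN+x\,\mathbb P_f(B)+\mathbb E_g\big[\log x+S_N^-+C;\ B^c\big].$$
Since $\mathbb P_g(S_N^-\ge u)\le e^{-u}$, the Cauchy–Schwarz inequality bounds the last term by $\varepsilon\log x+C\sqrt\varepsilon$. This proves the claim. The exchanged version is the same statement for the pair $(g,f)$. ∎

## Appendix H: Proof of Theorem 3

Taking all $x_l=L_0$ gives $\Phi\le C(\log r+L_0)$. Since $\max_l(L(x)-x_l)\ge L(x)/2$, the objective in (7) is at least $L(x)/2-C\log L(x)$. Hence a minimizer $x^*$ exists, and with $L^*=L(x^*)$,
$$\max\{\Phi,L^*\}\le C(\log r+L_0)\le C\sqrt r. \tag{14}$$
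It suffices to treat $r\ge r_0$ for a constant $r_0$. For smaller $r$, all quantities in the theorem lie in $[0,C]$, because $D^*$ is nondecreasing in $r$.

*Upper bound.* Take
$$b_l=J_l(x_l^*+C_1),\qquad \gamma=\log r+C_2,\qquad h=\log L^* .$$
Choose the constants $C_1,C_2$ large, and then $r_0$ large. By (14), the parameters are admissible.

Lemma 1 gives $|s_l-x_l^*-C_1|\le C$, so $L\ge L^*+m(C_1-C)\ge L^*$. Thus $\alpha\le CLe^{-\gamma}$. For $r\ge r_0$ we also have $L+\gamma\le C\sqrt r$. In these three bounds $C$ does not depend on $C_1$ or $C_2$.

Theorem 1 now gives $\mathbb E_\infty T\ge r$ if $C_2$ is large. Since $L_0(L+\gamma)/r\le C$ and $L^*\ge L_0$, condition (5) holds if $C_1$ is large. For large $C_1$ we also have $\beta_l\le\frac12e^{-J_lx_l^*}$, and so $1/(1-\beta_l)\le1+e^{-J_lx_l^*}$. As $a=\log(r/L^*)+C_2$, this gives $G_l\le\Psi+C$. Theorem 2 yields $D^*\le\Phi+C$.

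*Lower bound.* Take a feasible policy and let $D=\max_l\underline{\mathrm{WADD}}_l$. We may assume that $D\le\Phi\le C\sqrt r$. By Lemma 3, it remains to show that $D\ge\Psi-C$.

A full circuit is flown between consecutive departures from $l$. So Lemma 4 applies at every location with $n=2+\mathbb E_\infty F/\Theta$. Put $x_l=\mathbb E_\infty O_l/n$ and $\ell=L(x)$. Then
$$r\le\mathbb E_\infty T=n\ell-2\Theta. \tag{15}$$
By (6), $nD\ge\mathbb E_\infty(T-O_l)$. Summing over $l$ gives $\mathbb E_\infty T\le2nD$. Therefore
$$n\ge\sqrt r/C,\qquad \ell\le2D+\Theta\le C\sqrt r,\qquad \ell/n\le C,\qquad L_0/n\le C .$$
In particular $n\ge4$ for large $r_0$. The energy constraint gives $(n-2)\Theta\le\rho n\ell$, so $\ell\ge L_0-C$.

Let $\beta$ be the miss probability of the test at $l$. By (B3),
$$J_lx_l\ge(1-1/n)\log(1/\beta)-\log2.$$
Since $x_l/n\le C$, this gives $\beta\ge e^{-J_lx_l}/C$.

By (6) and (15), Lemma 5(i) applies with $A=\ell-x_l-2\Theta/n\ge\Theta/2\ge1$. As $n\ge r/\ell$ and $\Theta/n\le C$,
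$$D\ge\frac1{I_l}\log\frac r\ell+(\ell-x_l)\Big(1+\frac{e^{-J_lx_l}}C\Big)-C\qquad\text{for every }l. \tag{16}$$
Put $x'_l=x_l+C_3$. For a large constant $C_3$ we have $L(x')\ge L_0$, and $e^{-J_lC_3}\le1/C$ for the constant $C$ in (16). The objective of (7) at $x'$ is then at most $D+C+2mC_3$. Hence $\Psi\le D+O(1)$. ∎

## Appendix I: Proof of Corollary 1

(a) Put $s=(x_1+x_2)/2$ and $s_E=\tau(1-\rho)/\rho$. The constraint in (7) is $s\ge s_E$. For a lower bound, replace the maximum by the average and use the convexity of the exponential. For an upper bound, take $x_1=x_2$. This gives
$$\Psi=\frac{\log r}I+2\tau+\min_{s\ge s_E}\chi(s)+O(1),\qquad \chi(s)=s+2\tau e^{-Js}-\frac{\log(\tau+s)}I .$$
Let $s^\circ=\max\{s_E,(\log\tau)/J\}$. Then $\chi(s^\circ)=s^\circ-\log(\tau/\rho)/I+O(1)$.

For $u>0$ we have $\chi(s^\circ+u)-\chi(s^\circ)\ge u-\log(1+u)/I-2$. If $s^\circ-u\ge s_E$, then $s^\circ=(\log\tau)/J$ and $\chi(s^\circ-u)-\chi(s^\circ)\ge2e^{Ju}-u-2$. Both differences are at least $-C$, so $\Psi$ is given by (2). Since $2\tau+s^\circ\ge\tau/\rho$, we have $\Psi\ge(\log r)/I-C$. Hence $\Phi=\Psi+O(1)$.

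(b) By (14), $L^*\le C\log r$. The term $l=1$ in (7) then gives
$$\Psi\ge(\log r-\log\log r)/I_1+2\tau-C.$$
For the reverse bound, let $\Delta=(1/I_1-1/I_2)\log r$. Take $x_2=0$ and $x_1=\Delta/2-2\tau\ge2\tau$, so that $L(x)=\Delta/2\ge L_0$. The term $l=2$ is at most $(\log r)/I_2+\Delta=(\log r)/I_1$. The term $l=1$ is at most $(\log r-\log\log r)/I_1+2\tau+C$. So $\Phi$ is given by (3). ∎

## Appendix J: Proof of Theorem 4

Write $s_E=\tau(1-\rho)/\rho$ and $\mu=m\tau e^{\bar c-Js^*}$. Let $\Gamma$ be (8) without its $o(1)$. The definition of $s^*$ gives
$$\mu J\le m-1,\quad\text{with equality unless } s^*=s_E. \tag{17}$$
Also $s^*\to\infty$, $s^*\le s_E+C\log\tau$, $r\to\infty$ and $\Gamma\le Cr^\theta$. In this appendix $C$ may also depend on $\theta$.

*Upper bound.* Fix $\varepsilon\in(0,1)$ and take
$$b_l=Js^*-\bar\kappa+\varepsilon,\qquad a=\log\frac{\zeta\rho r}\tau+\varepsilon,\qquad h=2\log(\tau+s^*),\qquad \gamma=a+h .$$
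These are admissible for large $\tau$, since $h\le2\theta\log r+C$ and $a\ge(1-\theta)\log r-C$.

Lemma 1 and (B2) give $s_l=s^*+\varepsilon/J+o(1)$ and $\alpha=me^{-a}(\zeta+o(1))$. Hence
$$L/\alpha\ge r(e^\varepsilon-o(1)),\qquad L-L_0\ge m\varepsilon/J-o(1),\qquad L_0(L+\gamma)/r\to0 .$$
By Theorem 1, the policy is feasible for large $\tau$.

Next, $\beta_l=e^{\bar c-Js^*-\varepsilon}(1+o(1))$ and $L-s_l=m\tau+(m-1)s_l$. So
$$\frac{(L-s_l)\beta_l}{1-\beta_l}\le\mu+o(1),$$
and $G_l\le\Gamma+C\varepsilon+o(1)$. Since $h=o(L-s_l)$, we have $\gamma/I+C\le G_l$ for large $\tau$. Theorem 2 gives $D^*\le\Gamma+C\varepsilon+o(1)$. Now let $\varepsilon\to0$.

*Lower bound.* Take a feasible policy with $D=\max_l\underline{\mathrm{WADD}}_l\le\Gamma$. We show that $D\ge\Gamma-o(1)$.

*Step 1: one test for all locations.* There are at most $1+F/\tau$ departures before $T$ in total. So we can apply Lemma 4 at each $l$, with numbers $n_l$ whose sum is
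$$n=m+1+\mathbb E_\infty F/\tau .$$
Run the test of location $l$ with probability $n_l/n$. For this mixed test, let $s=\mathbb E_fN$ and let $\beta$ be the miss probability. Then $\mathbb P_f(\text{alarm})=m/n$ and $\mathbb E_\infty T=ns+(n-m-1)\tau$.

Summing (13) over $l$ gives $nD\ge(m-1)\mathbb E_\infty T\ge r$. Thus $n\ge r^{1-\theta}/C$ and $\tau/(\rho n)\to0$. The same sum gives
$$(1-\beta)D\ge\mathbb E_gN+m\tau+(m-1)s-o(1). \tag{18}$$
The ARL and energy constraints give, respectively,
$$n\ge\frac r{\tau+s},\qquad s\ge s_E-o(1). \tag{19}$$

Let $u=(s-s_E)^+$. By (19), $\log n\ge\log(\rho r/\tau)-u/\tau$. Apply Lemma 5(i) to (18) and compare with $D\le\Gamma$. This gives
$$\Big(m-1-\frac1{I\tau}\Big)u+\frac{\tau\beta}2\le C\log\tau .$$
Consequently
$$\beta\to0,\qquad \log n\ge\log(\rho r/\tau)-o(1). \tag{20}$$

*Step 2: each alarm serves only one location.* The test counts each alarm of the policy $m$ times. We now remove this factor.

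Let $X^l$ and $w^l$ be the processes of Appendix F for location $l$, and put $\tilde X^l_t=X^l_t-w^l_t$. At most one location is sensed in slot $t$, and the choice is $\mathcal F_{t-1}$-measurable. So for $j\ne l$, on $\{T\ge t\}$,
$$\mathbb E_\infty[\tilde X^l_t\tilde X^j_t\mid\mathcal F_{t-1}]=X^l_{t-1}X^j_{t-1}.$$
Also
$$X^l_tX^j_t\le\tilde X^l_t\tilde X^j_t+w^l_tX^j_t+w^j_tX^l_t .$$
The weights are at most $1$ and vanish at $T$. Stop at a bounded time, and then use Fatou's lemma and (13). This gives
$$\mathbb E_\infty[X^l_TX^j_T]\le1+\mathbb E_\infty\sum_{t<T}(X^l_t+X^j_t)\le1+nD. \tag{21}$$

Let $B$ be the event that the mixed test raises an alarm and that its location is the smallest index maximizing $X^j_T$ in the simulated run. Then $\mathbb P_f(B)=1/n$ and $\mathbb P_g(B)=1-\beta-\delta$, where
$$\delta=\frac1n\mathbb E_\infty\Big[\sum_lX^l_T-\max_lX^l_T\Big]\le\frac1n\sum_{l<j}\mathbb E_\infty\sqrt{X^l_TX^j_T}\le C\sqrt{D/n}$$
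by (21). Since $D\le Cr^\theta$, $n\ge r^{1-\theta}/C$ and $\theta<1/2$, we have $\delta\log n\to0$. Lemma 5(ii) with $x=n$ now gives
$$I\,\mathbb E_gN\ge(1-\beta)\log n+c-o(1).$$
Insert this in (18), divide by $1-\beta$, and use (20):
$$D\ge\frac1I\Big(\log\frac{\rho r}\tau+c\Big)+m\tau+(m-1)s+m\tau\beta-o(1). \tag{22}$$

*Step 3: sojourn length against missed visits.* Apply the exchanged form of Lemma 5(ii) to the event of no alarm, with $x=e^{Js^*-\bar c}=m\tau/\mu$. This event has $\mathbb P_f$-probability $1-m/n$, and $(\log x)/n\to0$. Hence
$$Js+x\beta\ge Js^*+1-o(1).$$
Multiply by $\mu$, which is bounded by (17):
$$\mu Js+m\tau\beta\ge\mu Js^*+\mu-o(1).$$
By (17) and (19),
$$(m-1-\mu J)s\ge(m-1-\mu J)s^*-o(1).$$
Adding the last two inequalities gives $(m-1)s+m\tau\beta\ge(m-1)s^*+\mu-o(1)$. With (22), this is $D\ge\Gamma-o(1)$. ∎
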